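\documentclass[10pt,conference,twocolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Semiglobal Stability of Data-Driven Predictive Control for Minimum-Phase Nonlinear Systems via Fast Sampling and Random-Walk Excitation}
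\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive control based on a fixed Hankel matrix of raw input-output data is often applied to nonlinear plants, but its stability guarantees require the plant to be close to a linear one, possibly after a Koopman lifting. We show that this requirement can be removed. The data come from one experiment of fixed duration with a random-walk input, and the quadratic cost may weight differences of the outputs. For large regularization and sufficiently fast sampling, the regularized scheme then emulates an explicit \emph{nonlinear} state feedback, under a spanning condition on the data and a monotonicity condition on the input gain. If that feedback is locally exponentially stabilizing, the scheme is exponentially stabilizing on any prescribed compact subset of its region of attraction. Input constraints are respected, and the nonlinearity causes no offset. In particular, one arbitrarily short experiment, run anywhere in the state space, suffices for semiglobal stabilization of analytic, accessible, single-input single-output plants with known relative degree, invertible input map and input-to-state and locally exponentially stable zero dynamics, given enough input authority. The type of excitation matters: on a scalar example, white-noise data produce a spurious equilibrium for every regularization weight.
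\end{abstract}

\section{Introduction}

\subsection{Motivation and Background}

By the fundamental lemma of Willems et al.~\cite{willems}, a Hankel matrix of measured data can replace the model of a linear time-invariant (LTI) system. The resulting form of model predictive control (MPC), known as DeePC~\cite{coulson}, has closed-loop guarantees for LTI plants~\cite{berberich21}. With regularization it also performs well on nonlinear plants such as quadcopters, power converters and soft robots~\cite{overview}. The linear theory does not explain this.

Most nonlinear guarantees concern a different controller. They use known basis functions~\cite{alsalti}, update the data online while staying near the steady-state manifold~\cite{berberich22}, identify an accurate nonlinear or bilinear surrogate~\cite{bold26,straesser}, or add a safeguarding feedback~\cite{safeguard}. For a fixed matrix of raw data, Shang et al.~\cite{shang24} showed that an exact Koopman embedding gives exact predictions even when the lifting is unknown. Taghieh and Park~\cite{taghieh} proposed using an approximate embedding purely as a certificate, with practical stability as the conclusion when the embedding error is small. They asked under what conditions such a loop is stable, and how this depends on the distance from linearity. Exact LTI embeddings of controlled systems are exceptional, however~\cite{shang26,heeg}, and the error of an approximate one cannot in general be reduced by choosing a better lifting (Remark~\ref{rem:floor}).

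Our starting point is a feature of the generator embedding in~\cite{taghieh}. There, the nonlinear electrical power is an extra coordinate that barely moves between samples. A controller that reads such a coordinate from the recent past has no need to predict it. We show that regularized data-driven MPC is such a controller when the \emph{increments} of the offline input are white. The Hankel matrix then has two scales. Reproducing the current level of the signals costs almost nothing in the regularizer, however far that level is from the data, whereas changing the level has a cost of order one. Each optimization therefore acts as one projected-gradient step driven by the measured response of the true plant.

The contributions are the following.
(i)~Under a spanning condition on the data and a monotonicity condition on the input gain, the scheme inherits exponential stability, compact subsets of the region of attraction, and the transients of an explicit nonlinear feedback, for large regularization and fast sampling (Theorem~\ref{thm:main}). Neither the nonlinearity nor any embedding error is assumed small.
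(ii)~For minimum-phase plants in normal form, under the same conditions, this gives semiglobal stabilization (Corollary~\ref{cor:mp}). With the same cost, an unstable zero makes the loop unstable in this regime. For analytic accessible plants, the spanning condition holds for every experiment with white increments.
(iii)~Persistency of excitation does not suffice: with white-noise data, the conclusion fails on a scalar plant for every regularization weight (Proposition~\ref{prop:white}).

Cancelling an unknown nonlinearity through a fast loop is a classical idea. It underlies approximate dynamic inversion~\cite{hovakimyan,teo}, extended high-gain observers~\cite{freidovich} and model-free control~\cite{fliess}. The closest result is that of Fraile et al.~\cite{fraile}. They stabilize single-input feedback-linearizable plants semiglobally, by fast sampling and a hand-designed incremental law that uses the sign of the input gain. They also suggest that their viewpoint might be combined with the behavioral one. Our time-scale separation argument follows this line of work. What is new is that the Hankel-matrix program constructs such a loop by itself, although it contains no integrator or observer and is not told the sign of the gain. The orthogonal decomposition that we use to study the regularizer is familiar from~\cite{dorfler,klaedtke}.

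\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean and induced norms, $\norm{x}_Q^2=x^\top Qx$, $\col$ for stacking, and $H^\dagger$ for the pseudoinverse. The Hankel matrix of depth $L$ of a sequence $u$ is $\calH_L(u)$, and $\Delta u_k=u_k-u_{k-1}$. The letter $C$, and the constants in $O(\cdot)$, never depend on the sampling period $h\le1$ or the regularization weight $\lambda$.

\section{System Model}

\subsection{Continuous-Time Dynamics}

The unknown plant is
\begin{equation}\label{eq:plant}
\dot x=f(x,u),\qquad y=g(x),
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $y\in\R^p$ and smooth $f,g$. Signals are deviations from the setpoint, so $f(0,0)=0$ and $g(0)=0$. The input constraint set $\calU$ is compact and convex and contains $0$.

\begin{assumption}[Output Orders]\label{ass:order}
Integers $r_1,\dots,r_p\ge1$ are known such that the derivatives $y_i,\dot y_i,\dots,y_i^{(r_i-1)}$ along \eqref{eq:plant} are functions of $x$ alone. Taken over all $i$, these functions are linearly independent.
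\end{assumption}

One may take the components of a vector relative degree. One may also take $r_i=1$ for any plant with linearly independent outputs. Stack these functions in $\xi(x)$, and write $y_i^{(r_i)}=\varphi_i(x,u)$. Then
\[
\dot\xi=A_c\xi+B_c\varphi(x,u),
\]
where $(A_c,B_c)$ describes $p$ chains of integrators. We write $\varphi_u=\partial\varphi/\partial u$ and define the lifting
\begin{equation}\label{eq:lift}
\Phi(x,u):=\col\big(\xi(x),\varphi(x,u),u\big).
\end{equation}
Let $\calS$ be the linear span of all values of $\Phi$, and let $\Pi$ be the orthogonal projector onto $\calS$. As in~\cite{shang24,taghieh}, the lifting appears only in the analysis.

\subsection{Discrete-Time Formulation}

The input is held constant on intervals of length $h$, and we work with the exact samples $x_k=x(kh)$, $y_k=y(kh)$. Fix a past length $T$ and a horizon $L$ with
\[
T,L>\max_i r_i.
\]
A \emph{window} is a sequence $(u_j,y_j)_{j=-T}^{L-1}$, which need not be a trajectory of the plant. Its difference quotients are
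\[
\xi_j:=\big(h^{-l}\Delta^l y_{i,j}\big)_{i,\;l<r_i},\qquad
v_{i,j}:=h^{-r_i}\Delta^{r_i}y_{i,j},
\]
where $v_{i,j}$ is defined for $j\ge r_i-T$. For $j\ge0$ they satisfy
\begin{equation}\label{eq:chain}
\xi_j=\xi_{j-1}+h(A_c\xi_j+B_cv_j).
\end{equation}
We describe a window by four groups of coordinates:
\begin{itemize}
\item the level $s:=\col(\xi_{-1},v_{-1},u_{-1})$;
\item the past increments $q$, which consist of $\Delta u_j$ for $-T<j<0$ and $\Delta v_{i,j}$ for $r_i-T<j<0$;
\item the future input increments $d:=(\Delta u_j)_{j=0}^{L-1}$;
\item the future increments $e:=(\Delta v_j)_{j=0}^{L-1}$.
\end{itemize}
The vector $w:=(s,q)$ is in linear bijection with the past of the window, and $(w,d,e)$ with the whole window. The \emph{fast part} of $w$ is $w_f:=((I-\Pi)s,q)$.

Let $\beta_{i,l}$ be the probability that a sum of $r_i$ independent uniform variables on $[0,1]$ lies in $(l-1,l)$. Put $\beta_l:=\diag_i(\beta_{i,l})$. Then $\sum_l\beta_l=I$, and $\beta_{i,l}=0$ unless $1\le l\le r_i$.

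\begin{lemma}[Sampled Derivatives]\label{lem:sample}
Suppose that a window is generated by \eqref{eq:plant}, with states and inputs in a fixed compact set. Let $\varrho:=\norm{x_0}+\max_j\norm{u_j}$. Then, wherever the left sides are defined,
\begin{align*}
\xi_j&=\xi(x_0)+O(h\varrho),\\
v_{i,j}&=\textstyle\sum_l\beta_{i,l}\,\varphi_i(x_0,u_{j-l})+O(h\varrho).
\end{align*}
For $j<0$, only past inputs are needed in $\varrho$.
\end{lemma}

\begin{proof}
For $l\le r_i$, repeated integration shows that $h^{-l}\Delta^ly_{i,j}$ is the mean of $y_i^{(l)}(jh-hU)$, where $U$ is a sum of $l$ independent uniform variables on $[0,1]$. When $l'-1<U<l'$, the input at that time is $u_{j-l'}$. Since $f(0,0)=0$, Gr\"onwall's inequality gives $x(t)=x_0+O(h\varrho)$ throughout the window. Both claims follow.
\end{proof}

\section{Analysis of the Hankel Matrix Under Random-Walk Excitation}

\subsection{Excitation: Definition and Existence}

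The experiment has a fixed duration $\tau>0$, a fixed initial state, and a continuous input signal $u^\dd:[0,\tau]\to\R^m$. For $h=\tau/N$, the samples $u^\dd_k=u^\dd(kh)$ are applied through the hold, and outputs $y^\dd_k$, $0\le k\le N$, are recorded. Throughout, $h$ has this form.

\begin{definition}[White Increments]\label{def:white}
The signal $u^\dd$ has \emph{white increments} of size $\gamma>0$ if, for every $t\in[0,\tau]$ and every integer $j\ge0$,
\[
\sum_{\substack{1\le k\le N-j\\ kh\le t}}\Delta u^\dd_k(\Delta u^\dd_{k+j})^\top
\xrightarrow[h\to0]{}
\begin{cases}(\gamma t/\tau)I,&j=0,\\0,&j>0.\end{cases}
\]
\end{definition}

This is a deterministic property of the input alone. Almost every path of a scaled Brownian motion has it. Indeed, each sum then has fourth central moment $O(N^{-2})$, so the Borel--Cantelli lemma gives convergence whenever $t/\tau$ is rational, and the Cauchy--Schwarz inequality extends it to all $t$. Rescaling a path only changes $\gamma$, so the amplitude can be arbitrarily small.

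For a continuous matrix function $G$ on $[0,\tau]$, let $X(G,j)$ be the matrix with columns $G(kh)\Delta u^\dd_{k+j}$, $T\le k\le N-L+1$. For a continuous vector function $\psi$, let $Y(\psi)$ have columns $\sqrt h\,\psi(kh)$. Definition~\ref{def:white} implies
\begin{align}
X(G,j)X(G',j')^\top&\to\mathbf 1_{j=j'}\,\frac\gamma\tau\int_0^\tau GG'^\top\,dt,\label{eq:XX}\\
Y(\psi)X(G,j)^\top&\to0.\label{eq:YX}
\end{align}
For step functions, \eqref{eq:XX} follows from the definition and \eqref{eq:YX} from telescoping. Both extend by uniform approximation and Cauchy--Schwarz, because $\sum_k\norm{\Delta u_k^\dd}^2$ is bounded.

\begin{assumption}[Experiment]\label{ass:data}
(a)~The signal $u^\dd$ has white increments, and the solution $x^\dd$ of \eqref{eq:plant} driven by it exists on $[0,\tau]$.
(b)~The vectors $\Phi^\dd(t):=\Phi(x^\dd(t),u^\dd(t))$, $t\in[0,\tau]$, span $\calS$.
(c)~Any noise $n^\dd$ in the recorded outputs satisfies $\sum_k|n^\dd_{i,k}|^2=o(h^{2r_i})$.
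\end{assumption}

Condition (b) is the counterpart of lifted excitation~\cite{shang24}. It does not ask the experiment to visit the operating region. The next auxiliary lemma shows that it is usually automatic. Its first step is the roughness argument of~\cite{friz}; see~\cite{musavi} for a related use of analyticity.

\begin{lemma}[Automatic Spanning]\label{lem:span}
Let $f,g$ be real analytic and let Assumption~\ref{ass:data}(a) hold. Suppose that the Lie algebra generated by the vector fields $f(x,u)\cdot\partial_x,\partial_{u_1},\dots,\partial_{u_m}$ has rank $n+m$ at some point of the path $(x^\dd,u^\dd)$. Then Assumption~\ref{ass:data}(b) holds.
\end{lemma}

\begin{proof}
Let $\mathcal I$ be the set of real analytic functions on $\R^{n+m}$ that vanish along the path, and let $\psi\in\mathcal I$. Taylor expansion along the path gives $\psi_u\Delta u^\dd_k=o(\norm{\Delta u^\dd_k})+O(h)$, uniformly in $k$. Summing squares and using \eqref{eq:XX}, we obtain $\int_0^\tau\norm{\psi_u}^2dt=0$. Thus $\mathcal I$ is invariant under each $\partial_{u_i}$.

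By analyticity in $u$, it follows that $\psi(x^\dd(t),u)=0$ for all $u$. Differentiating in $t$ and then setting $u=u^\dd(t)$ gives $\psi_xf\in\mathcal I$. Hence $\mathcal I$ is invariant under the whole Lie algebra. At a point of full rank, all derivatives of $\psi$ therefore vanish, so $\psi\equiv0$. Now take $\psi=b^\top\Phi$, with $b$ orthogonal to every $\Phi^\dd(t)$.
\end{proof}

We call the plant \emph{accessible} if this rank condition holds everywhere.

\subsection{Two-Scale Structure of the Data}

A coefficient vector $\alpha$ and an output slack $\sigma$ generate the window
\begin{equation}\label{eq:hankel}
\begin{bmatrix}\hat u\\ \hat y\end{bmatrix}
=\begin{bmatrix}\calH_{T+L}(u^\dd)\\ \calH_{T+L}(y^\dd)\end{bmatrix}\alpha
+\begin{bmatrix}0\\ \sigma\end{bmatrix}.
\end{equation}
Fix $\vartheta>0$, let $\sigma_i$ be the slack sequence of output $i$, and set
\[
z:=\col\big(\alpha,\sqrt\vartheta\,h^{-r_1}\sigma_1,\dots,\sqrt\vartheta\,h^{-r_p}\sigma_p\big).
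\]
The coordinates of the window are linear in $z$. We write $s=H_sz$, $w=H_wz$, $w_f=H_fz$, $d=H_dz$ and $e=H_ez$. Define the mean input gain of the experiment,
\[
\bar B:=\frac1\tau\int_0^\tau\varphi_u(x^\dd(t),u^\dd(t))\,dt,
\]
and the block Toeplitz matrix $\calT:=(\beta_{j-j'}\bar B)_{j,j'=0}^{L-1}$.

\begin{theorem}[Asymptotics of the Hankel Matrix]\label{thm:hankel}
Under Assumptions~\ref{ass:order} and~\ref{ass:data}, the following hold as $h\to0$.

(a) $H_d$ and $H_e$ are bounded in norm, $H_dH_d^\top\to\gamma I$, and $H_eH_d^\top\to\gamma\calT$.

(b) For small $h$, the matrix $H_w$ has full row rank, and
\[
\norm{H_w^\dagger w}\le C\big(\sqrt h\,\norm w+\norm{w_f}\big)\quad\text{for all }w.
\]

(c) $\norm{H_dH_w^\dagger H_w}\to0$.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:hankel}.
\end{proof}

Part (b) is the reason that the size of the nonlinearity will not matter. Any level $s=\Phi(x,u)$ can be reproduced with $\norm z^2=O(h)$, even if $x$ is far from the experiment.

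\section{Stability of Data-Driven MPC Under Fast Sampling}

\subsection{The Scheme and Its Implicit Feedback Law}

At step $k$ the controller solves
\begin{subequations}\label{eq:mpc}
\begin{align}
\min_{\alpha,\sigma}\;\;&J(\hat u,\hat y)+\lambda\Big(\norm\alpha^2+\vartheta\sum_ih^{-2r_i}\norm{\sigma_i}^2\Big)\\
\text{s.t.}\;\;&\eqref{eq:hankel},\qquad\hat u_j\in\calU\quad(0\le j<L),\\
&(\hat u_j,\hat y_j)=(u_{k+j},\tilde y_{k+j})\quad(-T\le j<0),
\end{align}
\end{subequations}
and applies $u_k=\hat u_0$. The measurements $\tilde y$ satisfy
\[
|\tilde y_{i,k}-y_{i,k}|\le\nu h^{r_i}
\]
for a noise level $\nu\ge0$. The regularizer equals $\lambda\norm z^2$. The cost is
\begin{equation}\label{eq:cost}
J=\sum_{j=0}^{L-1}\Big(\norm{\hat v_j+K\hat\xi_j}_Q^2+h^{-1}\norm{\hat\xi_j}_P^2+\norm{\hat u_j}_R^2\Big),
\end{equation}
where $\hat\xi_j,\hat v_j$ are the difference quotients of $\hat y$, and $P,Q,R\succeq0$ and $K$ are fixed matrices.

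This is the usual convex scheme with slack and quadratic regularization~\cite[Sec.~3.2]{overview}, with a cost that may weight output differences. For $r_i=1$ and $Q=0$, the cost is the familiar weighted sum of squared inputs and outputs. The terminal equality and the nonconvex slack bound of~\cite{berberich21,taghieh} are not imposed.

Put $\theta_j:=\sum_{l\le j}\beta_l$, and define the positive diagonal matrices
\[
\Theta_1:=\sum_{j=0}^{L-1}\theta_j,\qquad\Theta_2:=\sum_{j=0}^{L-1}(L-j)\theta_j.
\]
For $s=\col(\xi,v,u)$, let
\begin{equation}\label{eq:Gamma}
\Gamma s:=LRu+\bar B^\top\big(\Theta_1Q(v+K\xi)+\Theta_2B_c^\top P\xi\big).
\end{equation}
The next lemma says that \eqref{eq:mpc} obeys, up to controlled errors, the basic inequality for a projected step in the direction $-\Gamma s$ with step size
\[
\eta:=\gamma/\lambda.
\]

\begin{lemma}[The Optimizer as a Projected-Gradient Step]\label{lem:step}
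Let Assumptions~\ref{ass:order} and~\ref{ass:data} hold. There is a constant $C$, and for each $\lambda\ge\gamma$ there is $h_0(\lambda)\in(0,\eta^2]$, with the following property. If $h\le h_0(\lambda)$ and $w$ is any past with $u_{-1}\in\calU$, then \eqref{eq:mpc} has a unique solution, and
\begin{equation}\label{eq:move}
\norm d\le C\eta\norm w.
\end{equation}
Moreover, for every $\bar u\in\calU$, with $a:=\bar u-u_{-1}$,
\begin{multline}\label{eq:step}
\norm{\hat u_0-\bar u}^2\le\norm a^2+2\eta\,a^\top\Gamma s\\
+C\eta\big(\eta\norm w+\norm{w_f}\big)\norm a+C\eta^2\norm w^2.
\end{multline}
\end{lemma}

\begin{proof}
\textbf{Derivative of the cost.}
For fixed $w$, the cost $J$ is a convex quadratic function of $(d,e)$. A variation $(d',e')$ changes $\hat u_j$ and $\hat v_j$ by the partial sums $u'_j$ and $v'_j$ of $d'$ and $e'$. By \eqref{eq:chain}, it changes $\hat\xi_j$ by
\[
\xi_j'=hB_c\textstyle\sum_{l=0}^jv_l'+O(h^2\norm{e'}).
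\]
The factor $h^{-1}$ in \eqref{eq:cost} therefore cancels in the derivative $DJ$ with respect to $(d,e)$, and
\begin{equation}\label{eq:DJ}
\norm{DJ}\le C(\norm s+\norm d+\norm e).
\end{equation}
Let $\bar d:=\col(a,0,\dots,0)$. The variation $(\bar d,\calT\bar d)$ has $u_j'=a$ and $v_j'=\theta_j\bar Ba$. Also, $\col(\hat\xi_j,\hat v_j,\hat u_j)$ differs from $s$ by $O(h\norm s+\norm d+\norm e)$. Substitution gives
\begin{multline}\label{eq:dirJ}
\tfrac12DJ[\bar d,\calT\bar d]=a^\top\Gamma s\\
+O\big((h\norm s+\norm d+\norm e)\norm a\big).
\end{multline}

\textbf{A feasible point.}
Let $H_\perp:=H_d(I-H_w^\dagger H_w)$, $\Sigma:=H_\perp H_\perp^\top$ and $Z:=H_\perp^\top\Sigma^{-1}$. By Theorem~\ref{thm:hankel}, $\Sigma\to\gamma I$, the matrix $Z$ is bounded, and
\[
H_wZ=0,\qquad H_dZ=I,\qquad H_eZ\to\calT.
\]
Let $\tilde d:=H_dH_w^\dagger w=(H_dH_w^\dagger H_w)H_w^\dagger w$. By the same theorem, we can choose $h_0(\lambda)$ so that $\sqrt h$, $\norm{\gamma\Sigma^{-1}-I}$ and $\norm{H_eZ-\calT}$ are at most $\eta^2$, and $\norm{\tilde d}\le\eta^2\norm w$ for all $w$.

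The point $z^0:=H_w^\dagger w-Z\tilde d$ has past $w$ and zero future input increments. It is therefore feasible, and $\norm{z^0}\le C(\eta^2\norm w+\norm{w_f})$. The objective is strongly convex in $z$, so there is a unique minimizer $z^*$. From now on, $d=H_dz^*$ and $e=H_ez^*$.

\textbf{Size of the minimizer.}
The vector $z':=z^*-z^0$ lies in $\ker H_w$ and is thus orthogonal to $H_w^\dagger w$. Compare the objective at $z^*$ and $z^0$, using convexity of $J$ and \eqref{eq:DJ} at $z^0$. This gives
\[
0\ge-C\norm w\norm{z'}-2\lambda\norm{Z\tilde d}\norm{z'}+\lambda\norm{z'}^2.
\]
Hence $\norm{z'}\le C\eta\norm w$. This proves \eqref{eq:move}, and also
\begin{equation}\label{eq:esize}
\norm e\le C(\eta\norm w+\norm{w_f}).
\end{equation}

\textbf{Optimality.}
The point $z^*+Z(\bar d-d)$ is feasible, since all its future inputs equal $\bar u$. Moreover, $Z^\top z^*=\Sigma^{-1}(d-\tilde d)$. The first-order optimality condition, multiplied by $\eta/2$, reads
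\begin{multline*}
0\le\tfrac\eta2DJ[\bar d-d,H_eZ(\bar d-d)]\\
+(d-\tilde d)^\top\gamma\Sigma^{-1}(\bar d-d).
\end{multline*}
Let $\mathcal E:=\eta(\eta\norm w+\norm{w_f})\norm a+\eta^2\norm w^2$. By \eqref{eq:move} and \eqref{eq:DJ}--\eqref{eq:esize}, the first term is $\eta a^\top\Gamma s+O(\mathcal E)$. The second is $d_0^\top a-\norm d^2+O(\mathcal E)$. Finally,
\[
\norm{\hat u_0-\bar u}^2=\norm{d_0-a}^2\le\norm a^2+2(\norm d^2-d_0^\top a),
\]
which gives \eqref{eq:step}.
\end{proof}

In closed loop, $s$ will be close to $\Phi(x,u)$. The direction of the step is then determined by
\[
F(x,u):=\Gamma\Phi(x,u),
\]
which contains the true nonlinearity $\varphi$.

\begin{assumption}[Monotone Input Gain]\label{ass:mono}
There is an open set $\calO\ni0$ such that $\partial_uF=LR+\bar B^\top\Theta_1Q\varphi_u(x,u)$ has positive definite symmetric part on $\calO\times\calU$.
\end{assumption}

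This holds with $\calO=\R^n$ if $Q=0$ and $R\succ0$. It also holds if $m=p=1$, $Q>0$ and $\varphi_u$ never vanishes, because $\bar B$ then has the sign of $\varphi_u$.

By strong monotonicity, each $x\in\calO$ has a unique $\kappa(x)\in\calU$ with
\begin{equation}\label{eq:vi}
F(x,\kappa(x))^\top(u-\kappa(x))\ge0\quad\text{for all }u\in\calU,
\end{equation}
and $\kappa(0)=0$. On a compact subset of $\calO$, let $\mu>0$ be a common monotonicity constant. Adding two instances of \eqref{eq:vi} gives
\[
\mu\norm{\kappa(x)-\kappa(x')}\le\norm{F(x,\kappa(x'))-F(x',\kappa(x'))},
\]
so $\kappa$ is Lipschitz there. The \emph{ideal closed loop} on $\calO$ is
\begin{equation}\label{eq:ideal}
\dot x^\kappa=f(x^\kappa,\kappa(x^\kappa)),\qquad x^\kappa(0)=x_0.
\end{equation}

\subsection{From One Step to the Closed Loop}

The controller starts at $k=0$, after the plant has been driven for $T$ steps by arbitrary inputs in $\calU$. The closed-loop state is $\chi_k:=(x_k,u_{k-T},\dots,u_{k-1})$, with norm
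\[
|\chi_k|:=\norm{x_k}+\max_{1\le j\le T}\norm{u_{k-j}}.
\]
It determines the past outputs through the backward flow. By Lemma~\ref{lem:step}, problem \eqref{eq:mpc} is feasible at every step.

\begin{lemma}[Finite-Time Approximation]\label{lem:finite}
Let Assumptions~\ref{ass:order}--\ref{ass:mono} hold. Let $\calX_0$ be compact, and suppose that the solutions of \eqref{eq:ideal} from $\calX_0$ exist on $[0,t_1]$. There are $C,\mu,\lambda_1,\nu_1>0$ such that, for $\lambda\ge\lambda_1$, $h\le h_0(\lambda)$, $\nu\le\nu_1$, $x_0\in\calX_0$ and $t,kh\in[0,t_1]$,
\begin{align}
\norm{x(t)-x^\kappa(t)}&\le C(\sqrt\eta\,|\chi_0|+\nu),\label{eq:xclose}\\
\norm{u_{k-1}-\kappa(x_k)}&\le C\big((e^{-\mu\eta k/2}+\sqrt\eta)|\chi_0|+\nu\big),\label{eq:uclose}\\
|\chi_k|&\le C(|\chi_0|+\nu).\label{eq:bounded}
\end{align}
\end{lemma}

\begin{proof}
Let $\calX\subset\calO$ be a compact neighborhood of the origin and of these ideal trajectories, with monotonicity constant $\mu$. We first argue up to the time at which $x(t)$ leaves $\calX$, and take $\eta<1/\mu$. Put
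\[
\bar\chi_k:=\nu+\max_{0\le j\le k}|\chi_j|,\qquad a_k:=\kappa(x_k)-u_{k-1}.
\]
By Lemma~\ref{lem:sample}, the measured past at step $k$ satisfies $\norm{w_k}\le C\bar\chi_k$. Then \eqref{eq:move} gives $\norm{\Delta u_k}\le C\eta\bar\chi_k$ for $k\ge0$. Use Lemma~\ref{lem:sample} again, together with $h\le\eta^2$ and $(I-\Pi)\Phi=0$:
\begin{multline*}
\norm{s_k-\Phi(x_k,u_{k-1})}+\norm{w_{f,k}}\\
\le C\big(\eta\bar\chi_k+\nu+\mathbf 1_{k<T}\bar\chi_k\big).
\end{multline*}
Strong monotonicity and \eqref{eq:vi} give
\[
a_k^\top F(x_k,u_{k-1})\le-\mu\norm{a_k}^2.
\]
We apply \eqref{eq:step} with $\bar u=\kappa(x_k)$, and absorb the terms linear in $\norm{a_k}$ by Young's inequality. Replacing $\kappa(x_k)$ by $\kappa(x_{k+1})$ on the left side costs at most $Ch\bar\chi_k^2\le C\eta^2\bar\chi_k^2$. Hence
\begin{multline*}
\norm{a_{k+1}}^2\le(1-\mu\eta)\norm{a_k}^2\\
+C\eta\big(\eta\bar\chi_k^2+\nu^2+\mathbf 1_{k<T}\bar\chi_k^2\big).
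\end{multline*}
Since $\bar\chi_k$ is nondecreasing, summation yields
\begin{equation}\label{eq:ak}
\norm{a_k}\le Ce^{-\mu\eta k/2}|\chi_0|+C(\sqrt\eta\,\bar\chi_k+\nu).
\end{equation}

For $t\in[kh,(k+1)h]$ we have
\[
\norm{u_k-\kappa(x(t))}\le\norm{a_k}+C\eta\bar\chi_k.
\]
Also, $h\sum_ke^{-\mu\eta k/2}\le Ch/\eta\le C\eta$. Gr\"onwall's inequality therefore gives, on that interval,
\begin{equation}\label{eq:gron}
\norm{x(t)-x^\kappa(t)}\le C(\sqrt\eta\,\bar\chi_k+\nu).
\end{equation}
Now $\norm{x^\kappa(t)}\le C\norm{x_0}$ and $\norm{u_{j-1}}\le\norm{a_j}+C\norm{x_j}$. With \eqref{eq:ak} and \eqref{eq:gron}, these imply
\[
\bar\chi_k\le C(|\chi_0|+\nu)+C\sqrt\eta\,\bar\chi_k.
\]
For small $\eta$ the last term can be absorbed. This proves \eqref{eq:bounded}, and then \eqref{eq:xclose} and \eqref{eq:uclose}.

Finally, $|\chi_0|$ is bounded on $\calX_0\times\calU^T$. For small $\eta$ and $\nu$, \eqref{eq:xclose} keeps $x(t)$ in the interior of $\calX$, so it cannot leave before $t_1$.
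\end{proof}

\begin{theorem}[Stability and Performance Recovery]\label{thm:main}
Let Assumptions~\ref{ass:order}--\ref{ass:mono} hold.

(a) Suppose that the origin of \eqref{eq:ideal} is locally exponentially stable, and let $\calX_0$ be any compact subset of its region of attraction. There are $c,\rho,\lambda_0,\nu_0>0$ such that, for $\lambda\ge\lambda_0$, $h\le h_0(\lambda)$, $\nu\le\nu_0$ and $x_0\in\calX_0$, problem \eqref{eq:mpc} is always feasible and
\begin{equation}\label{eq:main}
\norm{x(t)}+\norm{u(t)}\le c\,e^{-\rho t}|\chi_0|+c\,\nu,\qquad t\ge0.
\end{equation}

(b) In the setting of (a), let $\nu=0$ and $\epsilon>0$. For all sufficiently large $\lambda$ and $h\le h_0(\lambda)$,
\[
\sup_{x_0\in\calX_0}\;\sup_{t\ge0}\norm{x(t)-x^\kappa(t)}\le\epsilon.
\]

(c) Suppose instead that $0$ is interior to $\calU$ and that the linearization of \eqref{eq:ideal} at the origin has an eigenvalue with positive real part. For $\nu=0$, all sufficiently large $\lambda$ and $h\le h_0(\lambda)$, the origin of the closed loop is unstable.
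\end{theorem}

\begin{proof}
\textbf{Part (a).}
Enlarge $\calX_0$ to contain a closed ball of radius $\varrho>0$ around the origin. Choose $\delta\in(0,\frac12]$ with $\delta|\chi_0|\le\varrho/2$ on $\calX_0\times\calU^T$. Attraction is uniform on compact subsets of the region of attraction. With local exponential stability, this gives $c_0,\rho_0>0$ such that
\[
\norm{x^\kappa(t)}+\norm{\kappa(x^\kappa(t))}\le c_0e^{-\rho_0t}\norm{x_0},\qquad x_0\in\calX_0.
\]
Choose $t_0\ge1$ with $c_0e^{-\rho_0t_0}\le\delta/4$. Apply Lemma~\ref{lem:finite} with $t_1=t_0+1$, and let $k_1=\lfloor t_1/h\rfloor$.

Since $h\le\eta^2$, for small $\eta$ all $k\ge k_1-T$ satisfy $kh\ge t_0$. For these $k$, we have $e^{-\mu\eta k/2}\le e^{-\mu/(2\eta)}\le C\sqrt\eta$. Thus \eqref{eq:xclose} and \eqref{eq:uclose} give
\[
|\chi_{k_1}|\le(\delta/2+C_2\sqrt\eta)|\chi_0|+C_2\nu
\]
for a constant $C_2$. Choose $\lambda_0\ge\lambda_1$ and $\nu_0\le\nu_1$ so that $C_2\sqrt\eta\le\delta/2$ and $C_2\nu\le\varrho/2$. Then $\norm{x_{k_1}}\le\varrho$, so the argument can be repeated from $k_1$. By induction,
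\[
|\chi_{jk_1}|\le2^{-j}|\chi_0|+2C_2\nu.
\]
Lemma~\ref{lem:finite} bounds the intermediate times. This proves \eqref{eq:main} with $\rho=(\ln2)/t_1$.

\textbf{Part (b).}
The constants $c$ and $\rho$ do not depend on $\lambda$ or $h$. There is thus a fixed time after which $\norm{x(t)}$ and $\norm{x^\kappa(t)}$ are both at most $\epsilon/2$. Up to that time, use \eqref{eq:xclose}.

\textbf{Part (c).}
Near the origin, $\kappa$ solves $F(x,\kappa(x))=0$ and is smooth by the implicit function theorem. Let $A_\kappa$ be the Jacobian of \eqref{eq:ideal} at $0$. By \eqref{eq:move}, the constraints in \eqref{eq:mpc} are inactive for small $w$, and there $\hat u_0$ is linear in $w$. The map $\chi_k\mapsto\chi_{k+1}$ is therefore smooth near $0$.

By Lemma~\ref{lem:finite} with $t_1=1$, its $\lfloor1/h\rfloor$-th iterate differs near $0$ by at most $C\sqrt\eta\,|\chi_0|$ from the fixed map
\[
\chi_0\mapsto\big(x^\kappa(1),\kappa(x^\kappa(1)),\dots,\kappa(x^\kappa(1))\big).
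\]
Their Jacobians at $0$ thus differ by $O(\sqrt\eta)$. The Jacobian of the fixed map is block triangular with diagonal blocks $e^{A_\kappa}$ and $0$, so its spectral radius exceeds one. For small $\eta$, the same is true of the iterate, and hence of the one-step map. Instability follows by linearization.
\end{proof}

\begin{remark}[No Offset from the Nonlinearity]
The ultimate bound in \eqref{eq:main} is due to measurement noise alone. There is no counterpart of the embedding offset in~\cite{taghieh}. The size of the nonlinearity affects the constants and the thresholds on $\lambda$, $h$ and $\nu$, but not the existence of a stabilizing choice.
\end{remark}

\subsection{Semiglobal Stabilization of Minimum-Phase Systems}

For minimum-phase plants, the stability hypothesis of Theorem~\ref{thm:main} can be met without a model.

\begin{corollary}[Semiglobal Stabilization]\label{cor:mp}
Let Assumptions~\ref{ass:order} and~\ref{ass:data} hold with $p=m$, and let $\varphi(x,\cdot)$ be onto $\R^m$ for each $x$. Suppose that $\xi$ extends to global coordinates $(\xi,\zeta)$ on $\R^n$, centered at the origin, in which $\dot\zeta=f_0(\zeta,\xi)$. Suppose that this subsystem is input-to-state stable and that $\partial_\zeta f_0(0,0)$ is Hurwitz. Take $P=R=0$ and any $K$ with $A_c-B_cK$ Hurwitz. Assume one of the following:
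\begin{itemize}
\item[(i)] $m=1$, $\varphi_u$ never vanishes, and $Q=1$;
\item[(ii)] $\varphi_u$ is constant and invertible, and $Q=I$;
\item[(iii)] $\varphi_u$ is symmetric positive definite everywhere, all $r_i$ are equal, and $Q=\bar B^{-1}$.
\end{itemize}
Then, for every compact $\calX_0\subset\R^n$ and every $\calU$ containing a sufficiently large ball around $0$, parts (a) and (b) of Theorem~\ref{thm:main} hold. The ideal trajectories are those of exact feedback linearization: $\dot\xi=(A_c-B_cK)\xi$.
\end{corollary}

\begin{proof}
In each case, $\bar B^\top\Theta_1Q\varphi_u$ is positive definite everywhere. Hence Assumption~\ref{ass:mono} holds with $\calO=\R^n$, and $\varphi(x,\cdot)$ is a bijection with invertible Jacobian. The equation $\varphi(x,u)=-K\xi(x)$ thus has a unique smooth solution $u=\kappa_0(x)$.

Under $\kappa_0$, the plant is a cascade of a Hurwitz linear system and an input-to-state stable system. It is globally asymptotically stable~\cite[Lemma~4.7]{khalil}, and its linearization is block triangular and Hurwitz. The trajectories from $\calX_0$ and from a ball around the origin form a bounded set. If $\calU$ contains the image of that set under $\kappa_0$, then $\kappa=\kappa_0$ there, because $F(x,\kappa_0(x))=0$. Theorem~\ref{thm:main} now applies.
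\end{proof}

Case (i) allows a nonaffine input and a gain of unknown sign. Case (iii) covers fully actuated mechanical systems in global coordinates, and $\bar B$ is a limit of sample correlations by Theorem~\ref{thm:hankel}(a). If $\partial_\zeta f_0(0,0)$ has an eigenvalue with positive real part, Theorem~\ref{thm:main}(c) shows that the same design is unstable for large $\lambda$ and small $h$. For analytic accessible plants, Lemma~\ref{lem:span} shows that the experiment may be arbitrarily short and may start anywhere.

\begin{remark}[No Accurate Koopman Embedding Need Exist]\label{rem:floor}
Let $m=p=1$ and $\varphi=\varphi_0(x)+b(x)u$. Under a constant input $u$, the output $y_j$ is a function of $x_0$ plus $(jh)^rb(x_0)u/r!+O(h^{r+1})$. The prediction of any lifted LTI model is a function of $x_0$ plus a function of $u$. Take the mixed difference over two states $x,x'$ and two inputs $u,u'$. One of the four predictions must have an error of at least
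\[
\frac{(jh)^r}{4\,r!}\,|b(x)-b(x')|\,|u-u'|-O(h^{r+1}),
\]
whatever the lifting and its dimension. Relative to the effect of changing $u$ to $u'$ at $x'$, this bound tends to $|b(x)/b(x')-1|/4$.

For $\dot y=y^3+(1+y^2)u$ on $|y|\le\varrho$, the ratio reaches $\varrho^2/4$. On large regions, the error of every embedding thus dominates the effect of the input at the origin. Corollary~\ref{cor:mp} nevertheless applies for every $\varrho$.
\end{remark}

\subsubsection*{Application to the Synchronous Generator}

The flux-decay model studied in~\cite{taghieh} has the form
\begin{align*}
\dot\delta&=\tilde\omega,\\
M\dot{\tilde\omega}&=T_{M,s}+u-D\tilde\omega-c_1E_q'\sin\delta,\\
T_{d0}'\dot E_q'&=E_{fd}-c_2E_q'+c_3\cos\delta,
\end{align*}
with $c_1,c_2,c_3>0$. It is analytic and accessible. Indeed, successive brackets with the drift produce $\partial_{\tilde\omega}$ and $\partial_\delta$. Two further brackets with $\partial_\delta$ produce $\sin\delta\,\partial_{E_q'}$ and $\cos\delta\,\partial_{E_q'}$, modulo multiples of $\partial_{\tilde\omega}$.

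Take the output $y=\delta-\delta_s$. Then $r=2$, $\varphi_u=1/M$, and the $E_q'$ subsystem is a stable linear system driven by $\cos\delta$. By Corollary~\ref{cor:mp}, the scheme exponentially restores synchronism from any prescribed compact set, given sufficient torque. The set may include large speed deviations and angle deviations beyond $\pi/2$, both of which are excluded in~\cite{taghieh}.

One can also keep the outputs of~\cite{taghieh}, the deviations of speed and electrical power. Take $r_1=r_2=1$, $Q=0$, diagonal $P$ and $R>0$. Then $\bar B=\col(1/M,0)$, and $\kappa$ is the projection of $-(L-1)P_{11}\tilde\omega/(2RM)$ onto $\calU$. Whenever this saturated damping law is locally exponentially stabilizing, the scheme recovers any prescribed compact subset of its region of attraction.

\subsection{Persistency of Excitation Is Not Enough}

Persistently exciting inputs are known to differ in their usefulness for control~\cite{depersis,giacomelli}. In the present setting, the choice of input decides whether Corollary~\ref{cor:mp} is true. Consider
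\begin{equation}\label{eq:example}
\dot y=y^2\cos y+(2+\sin y)u,
\end{equation}
with $r=1$, $T=L=2$, $Q=K=1$, $P=R=0$, and a noise-free experiment that starts at $y=1$. With white increments, Lemma~\ref{lem:span} and Corollary~\ref{cor:mp} give semiglobal stabilization. Independent random signs are almost surely persistently exciting of any given order for large $N$, yet they fail.

\begin{proposition}[Failure of White-Noise Data]\label{prop:white}
In this example, let the $u^\dd_k$ be independent uniform signs. Almost surely there are $\varrho,h_1>0$ with the following property. For every $h\le h_1$, every $\lambda>0$ and every $\calU\supset[-\varrho,\varrho]$, the noise-free closed loop has an equilibrium with $1\le y\le\varrho$.
\end{proposition}

\begin{proof}
The proof is given in Appendix~\ref{app:white}.
\end{proof}

\section{Conclusion}

With random-walk data, large regularization and fast sampling, data-driven MPC iterates on the measured response of the plant. Under the spanning and monotonicity conditions, it thereby implements a nonlinear feedback law, and its stability does not depend on the existence of an accurate linear predictor. For the minimum-phase plants of Corollary~\ref{cor:mp}, one local experiment gives semiglobal exponential stability.

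The guarantee has limits. The thresholds on $\lambda$ and $h$ depend on the plant and are not computed from the data. The tolerated online noise scales as $h^{r_i}$, as for other methods that differentiate the output~\cite{fraile}. The horizon is fixed in samples, so the result says nothing about the benefit of looking ahead over a fixed physical time.

\appendices

\section{Proof of Theorem~\ref{thm:hankel}}\label{app:hankel}

Each matrix has \emph{data columns}, which multiply $\alpha$, and \emph{slack columns}. We write $A\approx B$ if $A-B\to0$ in the Frobenius norm. By Assumption~\ref{ass:data}(c), the offline noise changes each matrix by a term $\approx0$, which does not affect the argument below.

\textbf{Data columns.}
The held inputs converge uniformly to $u^\dd$, so the corresponding states converge uniformly to $x^\dd$. Write $\varphi_u^\dd(t)=\varphi_u(x^\dd(t),u^\dd(t))$. Lemma~\ref{lem:sample} and Taylor expansion show that, in column $k$,
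\[
\Delta v_j=\sum_l\beta_l\,\varphi_u^\dd(kh)\,\Delta u^\dd_{k+j-l}+\text{remainder},
\]
for those components that are defined. The remainder is $o(1)\sum_{j'}\norm{\Delta u^\dd_{k+j'}}+O(h)$, uniformly in $k$, where $j'$ runs over the window. The sum of its squares over $k$ therefore tends to zero.

In the same way, $s$ equals $\Phi(x_k,u^\dd_{k-1})$ plus a combination of past input increments, plus such a remainder. Here $x_k$ is the sampled state of the experiment, and the coefficients of the combination are continuous functions of $kh$. The first term is annihilated by $I-\Pi$. On the data columns we thus have:
\begin{itemize}
\item block $j$ of $H_d$ equals $X(I,j)$;
\item block $j$ of $H_e$ is $\approx\sum_lX(\beta_l\varphi_u^\dd,j-l)$;
\item $H_f\approx\sum_{j<0}X(G_j,j)$ for some continuous $G_j$;
\item $\sqrt h\,\Pi H_s\approx Y(\Phi^\dd)$.
\end{itemize}

\textbf{Slack columns.}
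These columns vanish in all input rows and are $O(h)$ in the $\xi$ rows. In the rows of $v_{-1}$ and of the increments of $v$, they do not depend on $h$. Restricted to the slack columns, the latter rows are linearly independent, because taking $r_i$-th differences of a finite sequence is a surjective map.

It follows that $H_d$, $H_e$ and $H_f$ are bounded. Part (a) now follows from \eqref{eq:XX}. From \eqref{eq:XX} and \eqref{eq:YX} we also obtain
\begin{equation}\label{eq:cross}
\begin{gathered}
H_fH_d^\top\to0,\qquad\sqrt h\,\Pi H_sH_d^\top\to0,\\
\sqrt h\,\Pi H_sH_f^\top\to0.
\end{gathered}
\end{equation}

\textbf{A uniform lower bound.}
Let $\tilde H:=\col(\sqrt h\,\Pi H_s,H_f)$, regarded as a map into $\calS\times\calS^\perp\times\R^{\dim q}$. We claim that $\tilde H\tilde H^\top\succeq cI$ on this space, for some $c>0$ and all small $h$. By \eqref{eq:cross}, it suffices to treat the two diagonal blocks. The first converges to $\int_0^\tau\Phi^\dd(\Phi^\dd)^\top dt$, which is positive definite on $\calS$ by Assumption~\ref{ass:data}(b).

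Suppose that the second block is not uniformly positive definite. Since $H_f$ is bounded, compactness gives a unit vector $b=(b_s,b_q)$, with $b_s\in\calS^\perp$, such that $b^\top H_f\to0$ along a sequence $h\to0$. Write $b_s=(b_\xi,b_v,b_u)$. The slack columns force $b_v=0$. They also force the entries of $b_q$ that multiply increments of $v$ to vanish.

The condition $b_s\in\calS^\perp$ now says that $b_\xi^\top\xi(x)+b_u^\top u=0$ for all $x$ and $u$. By Assumption~\ref{ass:order}, $b_\xi=0$ and $b_u=0$. Thus $b$ involves only past input increments. Then \eqref{eq:XX} gives $\norm{b^\top H_f}^2\to\gamma$, a contradiction. This proves the claim.

\textbf{Parts (b) and (c).}
The equation $H_wz=w$ is equivalent to $\tilde Hz=(\sqrt h\,\Pi s,w_f)$, so the claim gives (b). The matrices $H_w$ and $\tilde H$ have the same row space. Hence
\[
\norm{H_dH_w^\dagger H_w}\le c^{-1/2}\norm{H_d\tilde H^\top},
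\]
which tends to zero by \eqref{eq:cross}. This is (c).\hfill$\square$

\section{Proof of Proposition~\ref{prop:white}}\label{app:white}

Write \eqref{eq:example} as $\dot y=\varphi_0(y)+b(y)u$. By the strong law of large numbers, almost surely the held input converges weakly to zero, and so do its products with its own shifts by a fixed nonzero number of samples. Since the plant is affine in $u$, the experiment converges uniformly to the solution of $\dot y=\varphi_0(y)$ from $y=1$. This solution increases strictly within $[1,\pi/2)$. Let $Y$ be its value at a uniformly distributed time in $[0,\tau]$.

\textbf{Limit of the Gram matrix.}
Use the window coordinates $(y_{-1},u_{-2},\dots,u_1,v_{-1},v_0,v_1)$. The Gram matrix of their rows, divided by $N$, converges to the second-moment matrix of
\[
(Y,\varepsilon_{-2},\dots,\varepsilon_1,V_{-1},V_0,V_1).
\]
Here the $\varepsilon_j$ are uniform signs, independent of each other and of $Y$, and $V_j=\varphi_0(Y)+b(Y)\varepsilon_{j-1}$. The slack columns contribute only $O(1/N)$. The limit is positive definite because $b(Y)$ is not constant.

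\textbf{The unconstrained law.}
Write $J=\norm{H_Jz}^2$. Without input constraints, \eqref{eq:mpc} is equivalent to minimizing $\norm z^2+\norm{z_1}^2$ subject to $H_wz=w$ and $H_Jz+\sqrt\lambda\,z_1=0$. Thus $\hat u_j$ is a least-squares regression evaluated at $(w,0)$. The regressors are the past and the two cost outputs, the latter corrupted by uncorrelated noise of variance $\lambda'=\lambda/N$.

The regression coefficients are continuous in the normalized Gram matrix and in $\lambda'\in[0,\infty]$. They are therefore bounded, and they approach those of the limit model uniformly in $\lambda'$. In that model, the noisy cost outputs are $V_j+Y+n_j$ for $j=0,1$.

Let $\bar b=\E\,b(Y)>0$, and let $\tilde\varphi$ be the residual of $\varphi_0(Y)$ after regression on $Y$. Removing the components along $Y,\varepsilon_{-2},\varepsilon_{-1}$ from the three remaining regressors leaves
\begin{align*}
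W_1&=\tilde\varphi+(b(Y)-\bar b)\varepsilon_{-2},\\
W_2&=\tilde\varphi+(b(Y)-\bar b)\varepsilon_{-1}+n_0,\\
W_3&=\tilde\varphi+b(Y)\varepsilon_0+n_1.
\end{align*}
Their second-moment matrix is $(\E\tilde\varphi^2)\mathbf 1\mathbf 1^\top+\diag(D_1,D_2,D_3)$, with $D_i>0$ and $D_3=\E\,b(Y)^2+\lambda'$. The coefficients $c_i$ in the regression of $\varepsilon_0$, and their sum $c_\Sigma$, satisfy
\[
(\E\tilde\varphi^2)\,c_\Sigma+D_ic_i=\bar b\,\mathbf 1_{i=3}.
\]
Dividing by $D_i$ and summing gives $c_\Sigma\ge0$, and hence $c_3\le\bar b/\E\,b(Y)^2$. The coefficients of the two past inputs in $\hat u_0$ therefore sum to
\[
-\bar b(c_1+c_2)=\bar b(c_3-c_\Sigma)\le\frac{\bar b^2}{\E\,b(Y)^2}<1.
\]

\textbf{A second equilibrium.}
For small $h$ and every $\lambda$, a constant past $(u,y)$ thus gives $\hat u_0=k_1u+k_2y$. Here $k_2$ is bounded, and $1-k_1$ is bounded below by a positive constant. The controller holds its input when $u=-ky$, where $k=-k_2/(1-k_1)$ is bounded uniformly in $h$ and $\lambda$.

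With this input and $y\ne0$, the plant is at rest when $y\cos y=k(2+\sin y)$. The left side oscillates with growing amplitude, so this equation has a root in a fixed interval $[1,\bar y]$. At that root, $\hat u_0$ and $\hat u_1$ are uniformly bounded. Choose $\varrho$ larger than this bound and $\bar y$. The input constraints are then inactive, and the root is an equilibrium of the closed loop.\hfill$\square$

\end{document}
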